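# On Increasing Self-Confidence in Consensus and Social Learning over Endogenous Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider averaging and log-linear social learning on random directed networks whose links may depend in any way on the past. We ask when the long-run outcome is determined by the one-step conditional expectations of the weight matrices. Suppose the weight that agents give to others is bounded by a nonincreasing sequence $\{\lambda_k\}$. If $\sum_k\lambda_k^2<\infty$, we show that products of the realized matrices track products of their conditional expectations uniformly over an infinite horizon. Hence, almost surely, one sequence reaches consensus if and only if the other does. No connectivity, reciprocity, independence or lower bound on the weights is assumed. If $\sum_k\lambda_k^2=\infty$, both implications fail for three agents. We also compute the learning rates on such networks, allowing conflicting hypotheses, and find the exact condition on $\{\lambda_k\}$ under which the conditional expectations determine who learns.

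## I. INTRODUCTION

In non-Bayesian social learning, agents combine private observations with the beliefs of their neighbors through a simple rule [2], [3]. For the log-linear rule, the outcome is governed by backward products of the weight matrices. These products are well understood when the graphs are uniformly connected and the positive weights are bounded below [4].

Agents who grow more confident with experience violate the lower bound. DeMarzo, Vayanos and Zwiebel [5] studied such agents on a fixed graph, and Molavi, Tahbaz-Salehi and Jadbabaie [3] gave a learning condition for vanishing weights. Uribe and Jadbabaie [1] treated graphs that are connected only over time windows. Following [5], they write each weight matrix as the mean of a random matrix, and they infer the ergodicity of one sequence from that of the other. This raises a general question: *when does a random network have the same long-run behavior as its mean?*

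For i.i.d. matrices with positive diagonals, the mean decides consensus [6]. Touri and Nedić [7] treat independent matrices that are balanced in expectation, and adapted matrices under which every agent's influence is bounded below. Learning on independent random networks is studied in [9], and learning under time-varying aggregation rules in [10].

In a social network, however, whom an agent listens to depends on what it has already heard. The natural mean is then the conditional expectation given the past. The closest result we know is due to Touri and Langbort [8]. They prove convergence for history-dependent matrices whose diagonals are bounded below, provided the conditionally expected flows across each cut are comparable in the two directions at every step. This excludes one-sided influence.

General tools do not remove this restriction. Stochastic approximation gives tracking over windows in which the weights have bounded sum [11], whereas ergodicity concerns the whole future. The concentration bounds of [12] scale with the product of the spectral norms of the means, which can diverge for unbalanced networks.

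We show that increasing self-confidence can replace all such structural assumptions, and we determine exactly how much is needed. For consensus, the threshold is the square summability condition of Robbins and Monro [15]. For two agents, the equivalence we prove is Lévy's conditional Borel–Cantelli lemma [16], which needs no decay of the weights. From three agents on, it holds for all networks exactly when $\sum_k\lambda_k^2<\infty$. For social learning there is a second threshold, which for regular sequences is $\sum_k k\lambda_k^2<\infty$.

The proof bounds the realized trajectory by a slightly concave function of the predicted one. The gap in Jensen's inequality absorbs the network noise, one agent at a time. Charging noise to the dissipation of disagreement is an idea of Frasca and Hendrickx [13], who applied it to the network average for i.i.d. matrices with a doubly stochastic mean. Our exponential supermartingale is of the type used by Freedman [14].

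Section II states the model and the results. Section III proves the tracking theorem, and Section IV shows that both thresholds are exact. Section V proves the learning theorem. Section VI applies it to the networks of [1], and Section VII lists open questions.

***Notation:*** Subscripts denote time and superscripts denote agents. Stochastic means row-stochastic. We write $A_{k:s}=A_kA_{k-1}\cdots A_s$, with $A_{s-1:s}=I$. The norm $\|\cdot\|$ is the maximum norm for vectors and the maximum absolute row sum for matrices. The unit vectors are $\mathbf e_j$. Scalar functions and inequalities act on vectors entrywise.

## II. PROBLEM FORMULATION AND RESULTS

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $\Theta$ be a finite set of hypotheses. Agent $i$ observes i.i.d. signals $X^i_1,X^i_2,\dots$ with law $P^i$ on a finite set. For each $\theta$ it has a model $P^i_\theta$ with positive mass function $p^i_\theta$. Starting from a fixed positive prior, it updates its belief by

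$$
\mu^i_{k+1}(\theta)\ \propto\ p^i_\theta(X^i_{k+1})\prod_{j=1}^n\mu^j_k(\theta)^{[T_k]_{ij}}. \tag{1}
$$

Here $T_k$ is a random stochastic matrix that is $\mathcal F_{k+1}$-measurable for some filtration $\{\mathcal F_k\}$. Typically $\mathcal F_k$ records the beliefs and signals up to time $k$ and the earlier matrices. We place no restriction on the joint law of the matrices and the signals. The *predictable chain* is

$$
\bar T_k=\mathbb E[T_k\mid\mathcal F_k].
$$

It is itself random, since it is evaluated along the realized history.

For example, let $Q_k$ be a stochastic matrix computed from the history. Suppose agent $i$ polls one agent, drawn from row $i$ of $Q_k$, and gives it weight $\lambda_k$. Then $\bar T_k=(1-\lambda_k)I+\lambda_kQ_k$, which is the form studied in [1].

**Definition 1.** A sequence $\{A_k\}$ of stochastic matrices is *ergodic* if, for each $s$, the product $A_{k:s}$ converges as $k\to\infty$ to a matrix with identical rows.

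Throughout, $\tfrac12\ge\lambda_0\ge\lambda_1\ge\dots>0$ is a deterministic sequence. We use two models of increasing self-confidence.

**Assumption 1 (individual clocks).** Let $N^i_k=\#\{t<k:[T_t]_{ii}<1\}$ be the number of times agent $i$ has listened before time $k$. Then $1-[T_k]_{ii}\le\lambda_{N^i_k}$ for all $i$ and $k$.

**Assumption 2 (common clock).** $1-[T_k]_{ii}\le\lambda_k$ for all $i$ and $k$.

Assumption 2 implies Assumption 1. The latter allows agents to listen at arbitrarily different, history-dependent rates.

Our main result is the following.

**Theorem 1.** *Let Assumption 1 hold and let $\sum_k\lambda_k^2<\infty$. Then*

$$
\Delta_s:=\sup_{k\ge s}\|T_{k:s}-\bar T_{k:s}\|\longrightarrow0\quad\text{a.s. as }s\to\infty. \tag{2}
$$

*Suppose also that Assumption 2 holds, and put $v_s=\lambda_s+2\sum_{k\ge s}\lambda_k^2$. For every $f\in[0,1]^n$ and $\epsilon\ge16\sqrt{v_s\log(16n)}$,*

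$$
\mathbb P\Big(\sup_{k\ge s}\|(T_{k:s}-\bar T_{k:s})f\|>\epsilon\Big)\le\exp\Big(-\frac{\epsilon^2}{512\lambda_s}\Big). \tag{3}
$$

**Corollary 2.** *Let Assumption 1 hold and let $\sum_k\lambda_k^2<\infty$. Almost surely, each property below holds for $\{T_k\}$ if and only if it holds for $\{\bar T_k\}$:*

*(a) the backward products converge from every starting time;*

*(b) for a given pair $i,j$, the difference between rows $i$ and $j$ of the backward products tends to zero from every starting time;*

*(c) the sequence is ergodic.*

Thus any deterministic criterion for convergence, clustering or consensus needs to be checked only on the conditional expectations.

We now turn to learning. The weight that agent $i$ has accumulated on the signals of agent $j$, and its predicted value, are

$$
W^{ij}_k=\sum_{t=1}^k[T_{k-1:t}]_{ij},\qquad \bar W^{ij}_k=\sum_{t=1}^k[\bar T_{k-1:t}]_{ij}.
$$

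To describe the prediction error, we divide time into blocks.

**Definition 2.** The *blocks* of a sequence $\ell_k\in[0,\frac12]$ are the integer intervals $I_r=[t_r,t_{r+1})$, where $t_0=0$ and

$$
t_{r+1}=\inf\Big\{k>t_r:\ \prod_{u=t_r}^{k-1}(1-\ell_u)\le\tfrac12\Big\}.
$$

If $t_{r+1}=\infty$, then $I_r$ is the last block.

The product over any block exceeds $\frac14$. Therefore

$$
\sum_{u\in I_r}\ell_u\le2,\qquad\text{and}\qquad\sum_{u\in I_r}\ell_u\ge\tfrac12\ \text{ if $I_r$ is finite}. \tag{4}
$$

Using the blocks of $\{\lambda_k\}$, define

$$
\gamma_r=\sup_{t\in I_r}(t+1)\lambda_t,\qquad\Gamma_k=\sum_{r:\,t_r<k}\gamma_r,\qquad\Gamma_\infty=\sum_r\gamma_r.
$$

For $t\in I_r$, monotonicity and (4) give $(t+1-t_r)\lambda_t\le2$. Hence, with $\gamma_{-1}=0$,

$$
\gamma_r\le t_r\lambda_{t_r}+2\le\gamma_{r-1}+2. \tag{5}
$$

**Theorem 3.** *Let Assumption 2 hold and let $\sum_k\lambda_k^2<\infty$. For $\theta,\theta'\in\Theta$, put*

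$$
J=J(\theta,\theta')=\{j:P^j_\theta\ne P^j_{\theta'}\},\qquad\delta^j=D_{KL}(P^j\|P^j_\theta)-D_{KL}(P^j\|P^j_{\theta'}).
$$

*(a) Almost surely, for every $\eta>0$ there is a finite random $C$ such that, for all $i$ and $k\ge1$,*

$$
\Big|\log\frac{\mu^i_k(\theta')}{\mu^i_k(\theta)}-\sum_{j\in J}\delta^j\bar W^{ij}_k\Big|\le\eta\sum_{j\in J}\bar W^{ij}_k+C\,\Gamma_k. \tag{6}
$$

*In particular, the left side is $o(k)$ almost surely.*

*(b) Suppose that $\Gamma_\infty<\infty$ and that $P^j=P^j_{\theta^*}$ for all $j$. Almost surely, for each agent $i$,*

$$
\mu^i_k(\theta^*)\to1\iff\sum_{j\in J(\theta,\theta^*)}\bar W^{ij}_k\to\infty\ \text{ for every }\theta\ne\theta^*.
$$

In part (a), the numbers $\delta^j$ may have different signs, so conflicting hypotheses are covered. For $\lambda_k=1/(k+2)$ we have $\Gamma_k=O(\log k)$.

By (4), $\sum_k(k+1)\lambda_k^2\le2\Gamma_\infty$, so the condition in part (b) implies square summability. If $(k+1)\lambda_k$ is nonincreasing, (4) also gives $\gamma_{r+1}\le2\sum_{t\in I_r}(t+1)\lambda_t^2$. In that case $\Gamma_\infty<\infty$ is equivalent to $\sum_kk\lambda_k^2<\infty$. This includes nonsummable weights of order $1/(k\log k)$.

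Section IV shows that the conditions on $\{\lambda_k\}$ in Theorem 1 and Theorem 3(b) are necessary.

## III. TRACKING THE PREDICTABLE CHAIN WITH INCREASING SELF-CONFIDENCE

The difficulty is visible in the identity

$$
T_{k:s}-\bar T_{k:s}=\sum_{t=s}^k\bar T_{k:t+1}(T_t-\bar T_t)T_{t-1:s}.
$$

The left factor can react to the noise $T_t-\bar T_t$, so the terms are not martingale differences. We use a comparison argument instead. It is stated for two chains that differ only in a given set of rows.

**Assumption 3.** The set $S\subseteq V$ is fixed and nonempty, and $A_k,\tilde A_k$ are $\mathcal F_{k+1}$-measurable stochastic matrices such that:

(a) Their rows outside $S$ agree, and $[\tilde A_k]_{ij}=\mathbb E[[A_k]_{ij}\mid\mathcal F_k]$ for $i\in S$.

(b) There are an $\mathcal F_{k+1}$-measurable $\ell_k$ and an $\mathcal F_k$-measurable $a_k>0$ with $1-[A_k]_{ii}\le\ell_k\le a_k\le\frac12$ for all $i\in S$.

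In this section, $I_r=[t_r,t_{r+1})$ are the blocks of $\{\ell_k\}$. Their endpoints are stopping times. The next lemma shows that the error grows by only a small amount in each block, however long the block is.

**Lemma 4.** *Let Assumption 3 hold. Consider*

$$
x_{k+1}=A_kx_k+g,\qquad y_{k+1}=\tilde A_ky_k+g,
$$

*with deterministic $x_0=y_0$ and $g\ge0$. Suppose $y_k\in[0,K_k]^n$, where $0<K_0\le K_1\le\cdots$ are constants. Let $b_r$ be finite and $\mathcal F_{t_r}$-measurable, with $a_kK_k\le b_r$ for all $k\in I_r$.*

*For each $\eta\in(0,\frac12]$ there are $\mathcal F_{t_{r+1}}$-measurable variables $Z_r\ge0$ such that*

$$
|x^i_k-y^i_k|\le2\eta y^i_k+\sum_{r:\,t_r<k}Z_r\qquad\text{for all }i,k, \tag{7}
$$

*and, on $\{t_r<\infty\}$,*

$$
\mathbb E\Big[\exp\Big(\frac{\eta Z_r}{32b_r}\Big)\,\Big|\,\mathcal F_{t_r}\Big]\le4\sqrt n. \tag{8}
$$

*Proof.* **Step 1: a concave barrier.** Let $h_k(u)=2u-u^2/K_k$. On $[0,K_k]$ this function is nondecreasing and 2-Lipschitz, and it satisfies $0\le h_k(u)\le2u$ and $h_k\le h_{k+1}$. For a sign $\sigma\in\{-1,1\}$, define

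$$
\psi_k(u)=\sigma u+\eta h_k(u),\qquad d_k=\sigma x_k-\psi_k(y_k).
$$

Then $\psi_k$ is concave and 2-Lipschitz on $[0,K_k]$, and $d_0\le0$. Since $g\ge0$, we have $h_{k+1}(y_{k+1})\ge h_k(\tilde A_ky_k)$. It follows that

$$
d_{k+1}\le A_kd_k+\zeta_k,\qquad\zeta_k:=A_k\psi_k(y_k)-\psi_k(\tilde A_ky_k). \tag{9}
$$

For $i\notin S$, Jensen's inequality gives $\zeta^i_k\le0$.

**Step 2: concavity absorbs the noise.** Fix $i\in S$, and note that $y_k$ is $\mathcal F_k$-measurable. Put

$$
Y=\sum_{j\ne i}[A_k]_{ij}\big(\psi_k(y^j_k)-\psi_k(y^i_k)\big),\qquad q=\sum_{j\ne i}[\tilde A_k]_{ij}(y^j_k-y^i_k)^2.
$$

The variance of the entries of $y_k$ under row $i$ of $\tilde A_k$ is

$$
\tfrac12\sum_{j,l}[\tilde A_k]_{ij}[\tilde A_k]_{il}(y^j_k-y^l_k)^2\ \ge\ [\tilde A_k]_{ii}\,q\ \ge\ q/2.
$$

The Jensen gap of the quadratic $\psi_k$ equals $\eta/K_k$ times this variance. Therefore

$$
\zeta^i_k\le Y-\mathbb E[Y\mid\mathcal F_k]-\frac{\eta q}{2K_k}.
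$$

The variable $Y$ lies in an $\mathcal F_k$-measurable interval of length $2a_kK_k$. Hence $|Y-\mathbb E[Y\mid\mathcal F_k]|\le2a_kK_k$, and

$$
\zeta^i_k\le2a_kK_k. \tag{10}
$$

The weights in $Y$ sum to at most $a_k$, so the Cauchy–Schwarz inequality gives $\mathbb E[Y^2\mid\mathcal F_k]\le4a_kq$. Now use $e^z\le1+z+z^2$ for $|z|\le1$. For any $\mathcal F_k$-measurable $\beta$ with $0\le\beta\le\eta/(8a_kK_k)$, we obtain

$$
\mathbb E[e^{\beta\zeta^i_k}\mid\mathcal F_k]\le\exp\Big(4\beta^2a_kq-\frac{\beta\eta q}{2K_k}\Big)\le1. \tag{11}
$$

**Step 3: the noise in one block.** Fix $r$ and work on $\{t_r<\infty\}$. Let $\Pi_k=\prod_{u=t_r}^{k-1}(1-\ell_u)$. For $u\in I_r$ we have $\Pi_u>\frac12$ and $\Pi_{u+1}>\frac14$. Define

$$
M_r=\max_{\sigma=\pm1}\ \max_{i\in S}\ \sup_k\sum_{u\in I_r,\ u<k}\frac{\zeta^i_u}{\Pi_u}\ \ge0,\qquad Z_r=M_r+6b_r.
$$

Put $\beta_r=\eta/(16b_r)$. The multiplier $\mathbf 1\{u\in I_r\}\beta_r/\Pi_u$ is $\mathcal F_u$-measurable and admissible in (11). Thus, for each $\sigma$ and $i$, the exponential of $\beta_r$ times the displayed sum is a nonnegative supermartingale in $k$. It equals one at time $t_r$. The maximal inequality and a union bound give

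$$
\mathbb P(M_r>z\mid\mathcal F_{t_r})\le2n\,e^{-\beta_rz}.
$$

Consequently,

$$
\mathbb E[e^{\beta_rM_r/2}\mid\mathcal F_{t_r}]\le\int_0^\infty\min\{1,2n/w^2\}\,dw=2\sqrt{2n}.
$$

Since $e^{6\eta/32}<\sqrt2$, inequality (8) follows.

**Step 4: a maximum principle.** Fix $\sigma$ and let $D=\max_jd^j_{t_r}$. We claim that

$$
\max_jd^j_k\le D+Z_r\qquad\text{for all finite }k\in[t_r,t_{r+1}]. \tag{12}
$$

This is true at $t_r$. Suppose it holds at all times from $t_r$ to some $k\in I_r$. For $i\notin S$, the bound on $d^i_{k+1}$ follows from (9) and $\zeta^i_k\le0$.

For $i\in S$, put $z_u=d^i_u-D-Z_r$. By (9) and the induction hypothesis,

$$
z_{u+1}\le[A_u]_{ii}z_u+\zeta^i_u\le(1-\ell_u)z_u+\zeta^i_u,\qquad t_r\le u\le k,
$$

where the second inequality uses $z_u\le0$. Divide by $\Pi_{u+1}$ and sum. Using $z_{t_r}\le-Z_r$ and (10),

$$
\begin{aligned}
\frac{z_{k+1}}{\Pi_{k+1}}
&\le-Z_r+\sum_{u=t_r}^k\frac{\zeta^i_u}{\Pi_u}+\sum_{u=t_r}^k\zeta^i_u\Big(\frac1{\Pi_{u+1}}-\frac1{\Pi_u}\Big)\\
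&\le-Z_r+M_r+2b_r\Big(\frac1{\Pi_{k+1}}-1\Big)\le0.
\end{aligned}
$$

This proves (12). Iterating over the blocks gives $d^i_k\le\sum_{r:t_r<k}Z_r$ for both signs. Since $h_k(u)\le2u$, we obtain (7). ∎

Next we add up the contributions of all blocks.

**Lemma 5.** *Let Assumption 3 hold with $\{a_k\}$ nonincreasing. Suppose that $a_0\le b$ and $a_0+2\sum_ka_k\ell_k\le v$ for constants $b,v$. For $f\in[0,1]^n$ and $\epsilon\ge16\sqrt{v\log(16n)}$,*

$$
\mathbb P\Big(\sup_k\|(A_{k:0}-\tilde A_{k:0})f\|>\epsilon\Big)\le e^{-\epsilon^2/(512b)}.
$$

*Proof.* We may assume $\epsilon<1$. Apply Lemma 4 with $x_0=f$, $g=0$, $K_k=1$, $\eta=\epsilon/4$ and $b_r=a_{t_r}$. Set $b_r=Z_r=0$ when $t_r=\infty$. Monotonicity and (4) give $b_{r+1}\le2\sum_{k\in I_r}a_k\ell_k$, so

$$
\sum_rb_r\le v. \tag{13}
$$

Let $c=\eta/(32b)$. Since $b_r\le b$, Jensen's inequality and (8) give $\mathbb E[e^{cZ_r}\mid\mathcal F_{t_r}]\le(16n)^{b_r/(2b)}$. By successive conditioning, every partial product of the factors $e^{cZ_r}(16n)^{-b_r/(2b)}$ has mean at most one. From (13) and monotone convergence,

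$$
\mathbb E\,e^{c\sum_rZ_r}\le(16n)^{v/(2b)}.
$$

By (7), the event in the lemma forces $\sum_rZ_r>\epsilon/2$. Markov's inequality bounds its probability by

$$
\exp\Big(\frac{v\log(16n)}{2b}-\frac{\epsilon^2}{256b}\Big)\le e^{-\epsilon^2/(512b)}.\qquad∎
$$

*Proof of Theorem 1.* For (3), shift time by $s$ and apply Lemma 5 with $S=V$ and $\ell_k=a_k=\lambda_{s+k}$.

For (2), we replace the rows one at a time, so that only one agent's clock matters in each comparison. Let $T^{(j)}_k$ take its first $j$ rows from $\bar T_k$ and its other rows from $T_k$. Fix $j$ and put $A_k=T^{(j-1)}_k$ and $\tilde A_k=T^{(j)}_k$. By the triangle inequality, it suffices to prove that

$$
D_s:=\sup_{k\ge s}\|A_{k:s}-\tilde A_{k:s}\|\to0\quad\text{a.s.}
$$

Write $N_k=N^j_k$. Assumption 3 holds with $S=\{j\}$, $\ell_k=1-[T_k]_{jj}$ and $a_k=\lambda_{N_k}$.

We first start at the stopping times $\tau_m=\inf\{k:N_k=m\}$, with the convention $D_\infty=0$. Each time with $\ell_k>0$ advances the clock, so $\sum_{k\ge\tau_m}a_k\ell_k\le\sum_{l\ge m}\lambda_l^2$. Conditionally on $\{\tau_m<\infty\}$, Lemma 5 therefore applies to the shifted chains and the filtration $\{\mathcal F_{\tau_m+k}\}$, with $b=\lambda_m$ and $v=v_m$.

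Take $f=\mathbf e_1,\dots,\mathbf e_n$. Since $v_m\to0$, for each $\epsilon>0$ and all large $m$,

$$
\mathbb P(D_{\tau_m}>n\epsilon)\le n\,e^{-\epsilon^2/(512\lambda_m)}=O(\lambda_m^2).
$$

The Borel–Cantelli lemma gives $D_{\tau_m}\to0$ almost surely.

It remains to treat the other starting times. Stochastic matrices have norm one, so if $N_s=m$, telescoping gives

$$
D_s\le D_{\tau_{m+1}}+\sum_{k\ge s:\,N_k=m}\|A_k-\tilde A_k\|. \tag{14}
$$

Let $p_k=\mathbb P(\ell_k>0\mid\mathcal F_k)$ and $H_m=\sum_kp_k\mathbf 1\{N_k=m\}$. At most one time $t$ has both $N_t=m$ and $\ell_t>0$. Hence

$$
\mathbb E\Big[\sum_{t\ge k}p_t\mathbf 1\{N_t=m\}\,\Big|\,\mathcal F_k\Big]\le1.
$$

Expanding the square now gives $\mathbb EH_m^2\le2\mathbb EH_m\le2$. Also $\|A_k-\tilde A_k\|\le2\ell_k+2\mathbb E[\ell_k\mid\mathcal F_k]$, so

$$
R_m:=\sum_{k:\,N_k=m}\|A_k-\tilde A_k\|\le2\lambda_m(1+H_m).
$$

Thus $\sum_m\mathbb ER_m^2<\infty$. Almost surely, every $R_m$ is finite and $R_m\to0$.

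If $N_s\to\infty$, both terms in (14) tend to zero. Otherwise $N_s$ is eventually equal to some $m$. The first term is then zero, and the second is a tail of the convergent series $R_m$. In both cases $D_s\to0$. ∎

*Proof of Corollary 2.* Fix an outcome for which (2) holds. For $k\ge t>s$,

$$
\|T_{k:s}-\bar T_{k:t}T_{t-1:s}\|\le\Delta_t.
$$

If $\{\bar T_k\}$ has property (a), any two limit points of $T_{k:s}$ are within $2\Delta_t$ of each other. If it has property (b), rows $i$ and $j$ of $T_{k:s}$ are asymptotically within $2\Delta_t$. Letting $t\to\infty$ transfers each property to $\{T_k\}$. The argument is symmetric in the two chains. Finally, (c) is the conjunction of (a) and of (b) for all pairs. ∎

## IV. A CONVERSE RESULT FOR THEOREMS 1 AND 3

We now show that each conclusion can fail for *every* sequence $\{\lambda_k\}$ outside the stated range. The mechanism is selective attention: one agent decides whether to consult a relay after seeing whether the relay consulted the source.

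**Theorem 6.** *(a) If $\sum_k\lambda_k^2=\infty$, there are two networks of three agents that satisfy Assumption 2 and behave as follows. In the first, almost surely, $\{\bar T_k\}$ is ergodic and $\{T_k\}$ is not. In the second, almost surely, $\{T_k\}$ is ergodic and $\{\bar T_k\}$ is not.*

*(b) Let $n=3$, $\Theta=\{\theta^*,\theta\}$, $P^j=P^j_{\theta^*}$ for all $j$, and $J(\theta,\theta^*)=\{1\}$. If $\Gamma_\infty=\infty$, there is a network satisfying Assumption 2 for which, almost surely,*

$$
\bar W^{i1}_k\to\infty\ \text{ for every }i,\qquad\text{but}\qquad\lim_k\mu^3_k(\theta^*)<1.
$$

*Proof.* Let $K_k=1$ in case (a) and $K_k=k+1$ in case (b). We use the blocks of $\{\lambda_k\}$. By (4) and (5), in either case there are infinitely many blocks, and

$$
\sum_r\max_{k\in I_r}K_k\lambda_k=\infty. \tag{15}
$$

In each block, some $c\in(0,1]$ satisfies $\prod_{k\in I_r}(1-c\lambda_k)=\frac12$. Using the weights $c\lambda_k$, an agent can therefore move exactly halfway toward an agent whose value stays fixed during the block.

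**The schedule.** Agent 1 never listens. Time is organized in stages $l=1,2,\dots$, each made of finitely many rounds. We number all rounds consecutively. A round $m$ of stage $l$ occupies $l+2$ consecutive blocks:

1. At one time $k_m$ in the first block, agent 2 gives weight $\beta_m$ to agent 1.
2. In the second block, agent 3 moves halfway toward agent 2 if a flag $h_m\in\{0,1\}$ equals one.
3. In each of the remaining $l$ blocks, agent 2 moves halfway toward agent 3.

No other listening occurs. For each $l$, the series (15) diverges along some residue class of $r$ modulo $l+2$. We can therefore choose the rounds of stage $l$ to be disjoint and later than stage $l-1$, with deterministic times $k_m$ and numbers $0<\alpha_m\le\lambda_{k_m}$ such that

$$
\sum_{m\text{ in stage }l}\kappa_m=1,\qquad\kappa_m:=K_{k_m}\alpha_m. \tag{16}
$$

Put $\rho_m=2^{-l}$ for rounds in stage $l$, and $\omega_m=K_{k_m}\beta_m$. We first analyze arbitrary fixed values $h_m\in\{0,1\}$ and $\beta_m\in[0,\alpha_m]$. Let $u_k$ be a trajectory of the resulting chain, with additive inputs allowed only at agent 1.

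**When agent 3 stalls.** Suppose that

$$
\sum_m(\rho_m+h_m)\omega_m<\infty, \tag{17}
$$

and that $\|u_k\|\le CK_k$. Let $z_m$ be the value of $|u^2-u^3|$ at the start of round $m$. Then $z_{m+1}\le\rho_m(z_m+2C\omega_m)$. Since $\rho_m\le\frac12$,

$$
\sum_{m\ge m_0}z_m\le2z_{m_0}+4C\sum_{m\ge m_0}\rho_m\omega_m.
$$

In round $m$, agent 3 travels at most $h_m(z_m+2C\omega_m)/2$. Its total travel from round $m_0$ onward is thus at most

$$
z_{m_0}+C\sum_{m\ge m_0}(2\rho_m+h_m)\omega_m. \tag{18}
$$

In case (a), start from $u=\mathbf e_1$ at a late round $m_0$. Then $z_{m_0}=0$ and (18) is below $\frac12$, while $u^1$ remains equal to one. The chain is not ergodic.

In case (b), take $u^i_k=\log(\mu^i_k(\theta^*)/\mu^i_k(\theta))$. By (1), this trajectory has bounded inputs at agent 1 only, so $\|u_k\|\le C(k+1)$. By (18), $u^3_k$ has a finite limit. Hence $\lim_k\mu^3_k(\theta^*)<1$.

**When agent 3 follows the source.** Suppose instead that

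$$
\sum_mh_m\omega_m=\infty. \tag{19}
$$

With nonnegative inputs, the schedule preserves the order $u^1\ge u^2\ge u^3$. Under this order $u^3$ is nondecreasing, and in round $m$ it increases by at least

$$
\tfrac12h_m\beta_m\big(u^1_{k_m}-u^3_{k_m}\big).
$$

In case (a), start from $\mathbf e_1$ at any time. Then (19) forces $u^3_k\to1$. The first column of the backward product tends to the all-ones vector, so the chain is ergodic.

In case (b), let $u_k$ be the accumulated weights on agent 1's signals. This trajectory starts at zero and has input $\mathbf e_1$, so $u^1_k=k$. If $u^3_k$ were bounded, it would increase by at least $h_m\omega_m/4$ in every late round, contradicting (19). Hence all three coordinates diverge.

**The random choices.** Let $\chi_m$ be independent Bernoulli variables with means $p_m$, independent of the signals, and reveal $\chi_m$ in $\mathcal F_{k_m+1}$. Let the realized weight be $\beta_m=\alpha_m\chi_m$, and let $h_m$ be a function of $\chi_m$. The flag is known before it is used. The predictable chain therefore has the same flags, with $\beta_m=\alpha_mp_m$.

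We use the fact that a series of independent $[0,1]$-valued variables diverges almost surely when the series of their means does.

First take $p_m=\frac12$ and $h_m=1-\chi_m$. In the realized chain $h_m\omega_m=0$, and (16) gives $\sum_m\rho_m\omega_m\le1$, so (17) holds. In the predictable chain,

$$
\sum_mh_m\omega_m=\tfrac12\sum_m(1-\chi_m)\kappa_m=\infty\quad\text{a.s.}
$$

This gives the first network in (a) and the network in (b).

Next take $p_m=1/l$ in stage $l$, and $h_m=\chi_m$. In the realized chain, $\sum_mh_m\omega_m$ has mean $\sum_l1/l$, so (19) holds almost surely. In the predictable chain it has mean $\sum_l1/l^2$, so (17) holds almost surely. This gives the second network in (a). ∎

The proof of Corollary 2 uses only (2). Thus (2) fails almost surely for both networks in part (a).

## V. SOCIAL LEARNING WITH POSSIBLY CONFLICTING HYPOTHESES

We prove Theorem 3 by removing first the network noise and then the signal noise. Throughout this section, Assumption 2 holds, $\sum_k\lambda_k^2<\infty$, and the blocks are those of $\{\lambda_k\}$.

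**Lemma 7.** *For every $\eta\in(0,1]$ there is an almost surely finite $C$ such that*

$$
|W^{ij}_k-\bar W^{ij}_k|\le\eta\bar W^{ij}_k+C\,\Gamma_k\qquad\text{for all }i,j,k.
$$

*Moreover, $\Gamma_k=o(k)$.*

*Proof.* The $j$-th columns of $W_k$ and $\bar W_k$ satisfy the recursions of Lemma 4 with $x_0=0$ and $g=\mathbf e_j$. Apply that lemma with $S=V$, $\ell_k=a_k=\lambda_k$, $K_k=k+1$, $b_r=\gamma_r$, and $\eta/2$ in place of $\eta$.

Put $\Sigma_r=\gamma_0+\dots+\gamma_r$. We must show that $Z_0+\dots+Z_r=O(\Sigma_r)$ almost surely. By (8), there is a constant $c=c(\eta,n)$ with

$$
\mathbb E[Z_r\mid\mathcal F_{t_r}]\le c\gamma_r,\qquad\mathbb EZ_r^2\le c\gamma_r^2.
$$

If $\Gamma_\infty<\infty$, the first bound shows that $\sum_rZ_r$ is finite almost surely.

Otherwise, (5) gives $\gamma_r^2-\gamma_{r-1}^2\le4\gamma_r$, and hence $\gamma_r^2\le4\Sigma_r$. Therefore

$$
\sum_r\frac{\gamma_r^2}{\Sigma_r^2}\le2\sum_r\frac{\gamma_r}{\Sigma_r^{3/2}}<\infty.
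$$

The martingale with increments $(Z_r-\mathbb E[Z_r\mid\mathcal F_{t_r}])/\Sigma_r$ is bounded in $L^2$, so it converges almost surely. Kronecker's lemma and the bound on the conditional means give the required estimate.

For the last assertion, (5) gives

$$
\frac{\Gamma_k}{k}\le\sum_{r:\,t_r<k}\frac{t_r}{k}\lambda_{t_r}+\frac2k\,\#\{r:t_r<k\}.
$$

As in (13), $\sum_r\lambda_{t_r}\le v_0$, so the first term tends to zero by dominated convergence. By (4), the count in the second term is at most $1+2\sum_{t<k}\lambda_t=o(k)$. ∎

The next lemma holds simultaneously for all admissible weights. This is what allows the network to depend on the signals.

**Lemma 8.** *Let $\xi_1,\xi_2,\dots$ be i.i.d., bounded and centered, and let $\eta>0$. Almost surely there is a finite $C$ such that*

$$
\Big|\sum_{t=1}^kw_t\xi_t\Big|\le\eta\sum_{t=1}^kw_t+C
$$

*for every $k$ and all $w_1,\dots,w_k\in[0,1]$ satisfying $w_t\ge(1-\lambda_t)w_{t+1}$ for $t<k$.*

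*Proof.* Define

$$
\pi_{t,u}=\prod_{s=t}^{u-1}(1-\lambda_s),\qquad Y_u=\sum_{t=1}^u\pi_{t,u}\xi_t,\qquad m_u=\sum_{t=1}^u\pi_{t,u}.
$$

Monotonicity and square summability give $\lambda_u=O(u^{-1/2})$. Hence $\pi_{t,u}$ is bounded away from zero for $u-\sqrt u\le t\le u$, and $m_u\ge c\sqrt u$ for some $c>0$.

Since $\sum_t\pi_{t,u}^2\le m_u$, Hoeffding's inequality gives $\mathbb P(|Y_u|>\eta m_u)\le2e^{-c'\sqrt u}$ for some $c'>0$. Almost surely, then, $|Y_u|\le\eta m_u$ for all $u$ beyond some finite $u_0$.

Given admissible weights, put $w_{k+1}=0$ and $c_u=w_u-(1-\lambda_u)w_{u+1}\in[0,1]$. Then $w_t=\sum_{u=t}^kc_u\pi_{t,u}$, so

$$
\sum_tw_t\xi_t=\sum_uc_uY_u,\qquad\sum_tw_t=\sum_uc_um_u.
$$

The claim follows with $C=\sum_{u\le u_0}|Y_u|$. ∎

*Proof of Theorem 3.* Let

$$
\varphi^i_k=\log\frac{\mu^i_k(\theta')}{\mu^i_k(\theta)},\qquad\mathcal L^j_t=\log\frac{p^j_{\theta'}(X^j_t)}{p^j_\theta(X^j_t)}.
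$$

The variable $\mathcal L^j_t$ is bounded, has mean $\delta^j$, and vanishes for $j\notin J$. Rule (1) gives $\varphi_{k+1}=T_k\varphi_k+\mathcal L_{k+1}$. Therefore

$$
\varphi^i_k=[T_{k-1:0}\varphi_0]_i+\sum_{j\in J}\delta^jW^{ij}_k+\sum_{j\in J}\sum_{t=1}^k[T_{k-1:t}]_{ij}(\mathcal L^j_t-\delta^j).
$$

The first term is bounded. The weights $w_t=[T_{k-1:t}]_{ij}$ satisfy $w_t\ge w_{t+1}[T_t]_{jj}\ge(1-\lambda_t)w_{t+1}$. By Lemma 8, the last term has absolute value at most $\eta\sum_{j\in J}W^{ij}_k+C$.

Now replace $W$ by $\bar W$ using Lemma 7, and absorb constants using $\Gamma_k\ge\lambda_0$. Applying both lemmas along a sequence $\eta\downarrow0$ proves (6). Since $\sum_j\bar W^{ij}_k=k$ and $\Gamma_k=o(k)$, the left side of (6) is $o(k)$.

For (b), take $\theta'=\theta^*$, so that $\delta^j>0$ for every $j\in J$. Choose $\eta$ smaller than all these numbers. As $\Gamma_k$ is bounded, (6) shows that $\varphi^i_k\to\infty$ if and only if $\sum_{j\in J}\bar W^{ij}_k\to\infty$. Agent $i$ learns exactly when this happens for every $\theta\ne\theta^*$. ∎

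## VI. AN EXAMPLE: UNIFORM CONNECTIVITY IN CONDITIONAL EXPECTATION

We return to the connectivity assumption of [1], but impose it only on the predictable chain. The realized graphs may be disconnected for arbitrarily long periods. Fix an integer $B\ge1$, and call each interval $[qB,(q+1)B)$ a *window*.

**Corollary 9.** *Let Assumption 2 hold, with $\sum_k\lambda_k^2<\infty$ and $\liminf_kk\lambda_k>0$. Suppose there is $a\in(0,1)$ such that, almost surely, in every window the edges*

$$
\{(j,i):[\bar T_k]_{ij}\ge a\lambda_k\text{ for some $k$ in the window}\}
$$

*form a strongly connected graph. Suppose some $\theta^*$ minimizes $D_{KL}(P^j\|P^j_\theta)$ for every $j$. If $\theta$ does not minimize $\sum_jD_{KL}(P^j\|P^j_\theta)$, then almost surely $\mu^i_k(\theta)\to0$ exponentially fast for every $i$.*

*Proof.* Choose $c\in(0,1)$ with $\sum_{u=t}^{2t-1}\lambda_u\ge c$ for all large $t$. Take $t$ large enough that also $\lambda_t\le c/(8nB)$. Then $[t,2t)$ contains $n-1$ consecutive intervals, starting at $t$, on each of which the sum of $\lambda_u$ lies in $[c/(2n),c/n]$.

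Fix one such interval $I$ and a nonempty proper set $S\subset V$. Each window contained in $I$ has an edge leaving $S$. Its weight is at least $a/B$ times the sum of $\lambda_u$ over the next window. These next windows cover $I$ except for at most its first $2B$ times. The total weight leaving $S$ during $I$ is therefore at least $ac/(4nB)$. Some $j\in S$ and $i\notin S$ thus satisfy

$$
\sum_{u\in I}[\bar T_u]_{ij}\ge2\kappa,\qquad\kappa:=\frac{ac}{8n^3B}.
$$

Since $\prod_{u\in I}(1-\lambda_u)\ge\frac12$, the product of the $\bar T_u$ over $I$ has its diagonal entries and its $(i,j)$ entry at least $\kappa$.

Start from any single agent and add one agent to $S$ in each interval. This shows that all entries of the product over the $n-1$ intervals are at least $\kappa^{n-1}$. Left multiplication by stochastic matrices preserves the bound, so it holds for $\bar T_{k-1:t}$ whenever $k\ge2t$. Hence $\liminf_k\bar W^{ij}_k/k\ge\kappa^{n-1}/2$.

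Finally, apply Theorem 3(a) with $\theta'=\theta^*$. All $\delta^j$ are nonnegative and their sum is positive, so $\log(\mu^i_k(\theta^*)/\mu^i_k(\theta))$ grows at least linearly. ∎

Deterministic networks are a special case, and $\lambda_k=1/(k+2)$ is allowed for every $B$. In particular, the condition $k\prod_{t=kB}^{(k+1)B-1}\lambda_t\to\infty$ is not necessary for learning, contrary to the converse stated in [1]. None of our proofs uses a result of that paper.

## VII. CONCLUSIONS AND FUTURE WORK

We determined how fast self-confidence must grow for every history-dependent network to behave like its conditional expectation. Square summability of $\{\lambda_k\}$ is necessary and sufficient for infinite-horizon tracking and for the equivalence of consensus. Under a common clock, it also makes the predictable chain determine the exponential rates of all belief ratios. The stronger condition $\Gamma_\infty<\infty$ is necessary and sufficient for that chain to determine who learns.

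Two questions remain. Theorem 1 allows individual clocks, while Theorem 3 uses a common clock, and it would be useful to find the right replacement for $\Gamma_k$ when agents gain confidence at unrelated rates. It is also open whether the concave barrier of Lemma 4 extends to nonlinear aggregation rules such as those of [3].
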